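# The Multiarmed Bandit Problem as a Race: A Short Proof of the Index Theorem

Claude

*Autonomous unpublished manuscript*

*Abstract*—**One of N independent machines is operated at each time, while the others stay frozen. Varaiya, Walrand, and Buyukkoc showed, with no Markov assumption, that always operating a machine of largest Gittins index maximizes the expected discounted reward. We give a short proof under the same hypotheses. Each machine receives a hidden, geometrically distributed finish line, and all policies are run against the same finish lines. Given the stage in which the index rule first reaches a finish line, no policy can expect more than the index at the start of that stage, while the index rule comes arbitrarily close to this amount. Adding over the stages proves the theorem. No policy is modified, no surrogate rewards are introduced, and no optimal stopping theorem is used. Unbounded rewards, arbitrary tie breaking, and the tax problem are covered.**

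## I. Introduction

### A. Background

In the multiarmed bandit problem a controller chooses, at each time $t=1,2,\dots$, one of $N$ independent machines. The chosen machine pays a reward and moves on by one step. The rest neither pay nor move. A reward received at time $t$ is discounted by $a^t$, where $0<a<1$. Gittins and Jones [8], [7] found that each machine has an index, computed from that machine alone, such that it is optimal always to choose a machine of largest index.

Varaiya, Walrand, and Buyukkoc [16, Theorem 2.1] proved this for arbitrary reward sequences and information fields, assuming only independence and integrability. They also treated the tax problem, in which the idle machines are charged. That theorem is the subject of this note.

### B. Earlier Proofs

Surveys of the known proofs may be found in [6] and [13]. The proof in [16] moves a block of operations to the front of a given policy, estimates the gain with an inequality for monotone random weights, and iterates. Whittle [19] solves the dynamic programming equation of a problem with retirement. Non-Markovian treatments by multiparameter processes are given by Mandelbaum [11], El Karoui and Karatzas [5], and Wang [17]. The short induction of Tsitsiklis [15] and the polyhedral proof of Bertsimas and Niño-Mora [2] are for finitely many states.

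The simplest argument we know that extends to the general model is Weber's [18]; see [9], [10], [1] for general treatments in a similar spirit. Written out, it has four steps.

1. Solve an optimal stopping problem to show that the index is attained by stopping when it first falls.
2. Introduce a surrogate reward, the running minimum of the index. If rewards are unbounded, check its integrability.
3. Show that a machine subject to arbitrary interruptions earns at most its surrogate in expectation, with equality under the index rule.
4. Solve the surrogate bandit problem, by showing that the index rule collects the surrogate rewards in decreasing order and applying a rearrangement inequality.

### C. Structure of the Present Proof

We view the problem as a race and split the sample space according to the stage in which the race ends *under the index rule*. The competing policy is evaluated on these same events. On each one, the definition of the index bounds its reward directly (Lemma 2.2).

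This bound takes the place of step 3. Steps 2 and 4 disappear, since there is no second bandit problem to solve. Step 1 shrinks to the truncation of a nearly optimal stopping time (Lemma 2.1). The one added ingredient is the averaging identity (2.3). Beyond basic integration theory, we use only the fact that an essential supremum is almost surely the supremum of a countable subfamily [12, Proposition VI-1-1].

Several of the devices are old. Discounting has long been read as random termination; see, for example, [14], [13]. Races between Markov chains are studied by Dumitriu, Tetali, and Winkler [4]. Closest to our formulation are the halting bandits of Cowan, Katehakis, and Ross [3], who recover the Gittins index from independent geometric halting times. Stages, truncation at a fall of the index, and the principle that no interleaving earns at a rate above the largest index go back to Gittins [7]; see also [16]. The reduction of the tax problem is from [16]. What we have not seen elsewhere is the comparison of two policies on common finish lines, conditionally on the final stage of one of them.

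## II. Optimality of the Index Rule

### A. Main Idea Illustrated

This subsection is for orientation only. Take two deterministic machines with rewards $X(1),X(2),\dots$ and $Y(1),Y(2),\dots$. The index $\nu_X$ is the supremum of the discounted averages of the initial segments of the first sequence, and $\nu_Y$ is defined likewise. Suppose that $\nu_X\ge\nu_Y$ and that $\nu_X$ is attained by $X(1),\dots,X(\tau-1)$.

Give the cell $(p,q)$ of the positive quadrant the weight $a^{p+q}$. For a given policy, write $X(p)$ in this cell if $X(p)$ is collected before $Y(q)$, and write $Y(q)$ otherwise. A reward collected at time $t$ fills cells of total weight $a^{t+1}/(1-a)$. So the weighted sum of all the cells is a fixed multiple of the value of the policy.

```
q = 4    X  X  X | X  Y
q = 3    X  X  Y | Y  Y
q = 2    X  Y  Y | Y  Y
q = 1    X  Y  Y | Y  Y
    p =  1  2  3 | 4  5
```
*Fig. 1. The cells for the order X, Y, Y, X, Y, X, X, Y, X, with τ = 4.*

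Look at the strip $p<\tau$ in Fig. 1. Whatever the policy, the $X$ cells form initial segments of rows, and the $Y$ cells form initial segments of columns. Each segment has weighted average at most $\nu_X$, and hence so does the strip. A policy that begins with $X(1),\dots,X(\tau-1)$ fills the strip with $X$'s and obtains exactly $\nu_X$.

To the right of the strip lies another quadrant, again divided into initial segments, and the same reasoning applies there. Thus the index rule cuts the quadrant into strips, and it is best on every strip separately. In the stochastic case the lengths of the segments become stopping times.

### B. Formulation of the Bandit and Tax Problems

Machine $i=1,\dots,N$ is a sequence $\{X^i(s),F^i(s)\}$, $s\ge1$. Here $X^i(s)$ is the reward for its $s$th operation, and the σ-field $F^i(s)$ is what is known about it before that operation. The hypotheses are those of [16]:

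i) $F^i(s)\subset F^i(s+1)$, and the rewards need not be adapted;

ii) the σ-fields $H^i:=\bigvee_s[\sigma(X^i(s))\vee F^i(s)]$, $i=1,\dots,N$, are independent;

iii) $E\sum_s a^s|X^i(s)|<\infty$ for each $i$.

A *position* is a vector $n=(n_1,\dots,n_N)$ of positive integers, $n_i$ being the number of the next operation of machine $i$. Positions are ordered coordinatewise. Put $F(n):=\bigvee_iF^i(n_i)$ and $\mathbf 1:=(1,\dots,1)$.

A *policy* $\pi$ assigns to each position an $F(n)$-measurable choice $\pi(n)\in\{1,\dots,N\}$. Starting from $n(1)=\mathbf 1$, it operates machine $i(t):=\pi(n(t))$ at time $t$, which raises that coordinate of the position by one. Every policy in the sense of [16] has this form. Indeed, by induction on $t$, an event known at time $t$ meets $\{n(t)=n\}$ in a set of $F(n)$. Since $n$ determines $t$, one may take $\pi(n):=i(t)$ on $\{n(t)=n\}$ and $\pi(n):=1$ elsewhere.

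The bandit problem is to maximize

$$V(\pi):=E\Big\{\sum_{t=1}^\infty a^tX^{i(t)}(n_{i(t)}(t))\,\Big|\,F(\mathbf 1)\Big\},\tag{2.1}$$

and the tax problem is to minimize

$$W(\pi):=E\Big\{\sum_{t=1}^\infty a^t\sum_{j\ne i(t)}X^j(n_j(t))\,\Big|\,F(\mathbf 1)\Big\}.\tag{2.2}$$

Both series converge absolutely in $L^1$, because $n_j(t)\le t$ gives

$$\sum_ta^t|X^j(n_j(t))|\le(1-a)^{-1}\sum_sa^s|X^j(s)|.$$

By ii), the map $\omega\mapsto(\omega,\dots,\omega)$ carries $P$ to the product of its restrictions to the $H^i$. Each set of $F(n)$ is the preimage of a set in the product of the $F^i(n_i)$. We may therefore work on the product space, with $\omega=(\omega_1,\dots,\omega_N)$ and machine $i$ depending only on $\omega_i$. When the other coordinates are held fixed, a set of $F(n)$ becomes a set of $F^i(n_i)$.

### C. Equivalence with a Race

Adjoin *finish lines* $\zeta=(\zeta_1,\dots,\zeta_N)$, independent of one another and of the machines, with

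$$P\{\zeta_i=s\}=(1-a)a^{s-1},\qquad s\ge1.$$

Policies do not observe them. The *prize* of machine $i$ is $R_i:=X^i(\zeta_i)$, which is integrable by iii). The *winner* under $\pi$ is the first machine $i$ to be operated for the $\zeta_i$th time. There is always a winner. Let $R(\pi)$ be its prize, so that $|R(\pi)|\le\sum_i|R_i|$.

Fix $\omega$, and with it the whole schedule. The race ends at time $t$ exactly when $\zeta\ge n(t)$ with equality in coordinate $i(t)$. This has probability $(1-a)\prod_ja^{n_j(t)-1}=(1-a)a^{t-1}$, and the prize is then the reward collected at time $t$. Hence

$$E\,R(\pi)=c\,E\,V(\pi),\qquad c:=(1-a)/a.\tag{2.3}$$

### D. The Index Rules

The indexes for the bandit and tax problems are

$$\nu_i(s):=\operatorname*{ess\,sup}_{\tau>s}\frac{E\{\sum_{u=s}^{\tau-1}a^uX^i(u)\mid F^i(s)\}}{E\{\sum_{u=s}^{\tau-1}a^u\mid F^i(s)\}},\tag{2.4}$$

$$\gamma_i(s):=\operatorname*{ess\,sup}_{\tau>s}\frac{E\{a^sX^i(s)-a^\tau X^i(\tau)\mid F^i(s)\}}{E\{\sum_{u=s}^{\tau-1}a^u\mid F^i(s)\}}.\tag{2.5}$$

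Here $\tau\le\infty$ ranges over the stopping times of $\{F^i(\cdot)\}$, and $a^\tau X^i(\tau):=0$ when $\tau=\infty$. An *index rule* is any policy which, almost surely, operates at every time a machine whose current index is largest. Ties may be broken in any way.

The denominator in (2.4) lies between $a^s$ and $a^s/(1-a)$, so $\nu_i(s)$ is integrable by iii). By definition of the index, every stopping time $\sigma\ge s$ satisfies

$$E\Big\{\sum_{u=s}^{\sigma-1}a^u[X^i(u)-\nu_i(s)]\,\Big|\,F^i(s)\Big\}\le0.\tag{2.6}$$

(Take $\tau=\max(\sigma,s+1)$ in (2.4) and multiply by the indicator of $\{\sigma>s\}$.)

The bound (2.6) can be nearly attained without continuing past a fall of the index. The short proof is in the Appendix.

**Lemma 2.1:** For each $i$, $s$, and $\epsilon>0$ there is a stopping time $\tau=\tau_i(s)>s$ of $\{F^i(\cdot)\}$ such that

a) $\nu_i(u)>\nu_i(s)$ whenever $s<u<\tau$;

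b) $E\{\sum_{u=s}^{\tau-1}a^u[X^i(u)-\nu_i(s)+\epsilon]\mid F^i(s)\}\ge0$ a.s.

### E. Optimality for the Bandit Problem

Write $E\{U;A\}$ for $E\{U1_A\}$. The next lemma is the stochastic form of the bound on the strip in Fig. 1.

**Lemma 2.2:** Let $n$ be a position, let $B\in F(n)$, and let $\tau$ be a stopping time of $\{F^i(\cdot)\}$ for some $i$. Put

$$A:=B\cap\{\zeta\ge n\}\cap\{\zeta_i<\tau\}.\tag{2.7}$$

Then every policy $\pi$ satisfies

$$E\{R(\pi);A\}\le E\{\max_j\nu_j(n_j);A\}.$$

*Proof:* Choose a machine $j$, possibly $j=i$, and hold $\omega_l$ and $\zeta_l$ fixed for all $l\ne j$. For $u\ge n_j$, let $D(u)$ be the set of $\omega_j$ for which, when $\zeta_j=u$, the event $A$ occurs and $j$ wins under $\pi$.

First, $D(u)\in F^j(u)$. Indeed, a race with finish lines $z\ge n$ is settled by the choices $\pi(m)$ at positions $m\le z$. These choices, and the events $B$ and $\{z_i<\tau\}$, are all $F(z)$-measurable.

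Second, $D(u+1)\subset D(u)$. Moving the finish line of $j$ from $u+1$ to $u$ cannot turn $j$ from winner to loser, and it preserves each condition in (2.7).

It follows that $\sigma:=\inf\{u\ge n_j\mid\omega_j\notin D(u)\}$ is a stopping time of $\{F^j(\cdot)\}$, with $D(u)=\{\sigma>u\}$. Averaging over $\zeta_j$ and $\omega_j$ alone, and using (2.6), we get

$$E\{R_j-\nu_j(n_j);\,A\cap\{j\text{ wins}\}\}=c\,E\sum_{u=n_j}^{\sigma-1}a^u[X^j(u)-\nu_j(n_j)]\le0.$$

Now integrate over the variables held fixed, bound $\nu_j(n_j)$ by $\max_l\nu_l(n_l)$, and add over $j$. ∎

Let $\pi^*$ be an index rule for (2.4), and let $\pi$ be any policy. Fix $\epsilon>0$ and the stopping times of Lemma 2.1.

Divide the schedule of $\pi^*$ into *stages*. The first starts at position $\mathbf 1$. A stage that starts at $n$, with $\pi^*(n)=i$, consists of operations $n_i,\dots,\tau_i(n_i)-1$ of machine $i$. If it is finite, the next stage starts where it ends. Almost surely $\pi^*$ does perform these operations consecutively: machine $i$ has a largest index at the first of them, and by Lemma 2.1a) it has the strictly largest index at the others.

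Let $B(n,i)$ be the event that a stage starts at $n$ with machine $i$. It is determined by the choices $\pi^*(m)$ with $m\le n$ and the events $\{\tau_l(s)=u\}$ with $s<u\le n_l$. Hence $B(n,i)\in F(n)$. Under $\pi^*$ the race ends during this stage precisely on

$$A(n,i):=B(n,i)\cap\{\zeta\ge n\}\cap\{\zeta_i<\tau_i(n_i)\}.$$

The race ends in exactly one stage, so these countably many events partition the sample space up to a null set.

On $A=A(n,i)$ we have $R(\pi^*)=R_i$ and $\nu_i(n_i)=\max_j\nu_j(n_j)$. Averaging over $\zeta$ shows that $E\{R_i-\nu_i(n_i)+\epsilon;A\}$ is a positive multiple of

$$E\Big\{\sum_{u=n_i}^{\tau_i(n_i)-1}a^u[X^i(u)-\nu_i(n_i)+\epsilon];\,B(n,i)\Big\}.$$

This is nonnegative by Lemma 2.1b), since $B(n,i)$ becomes a set of $F^i(n_i)$ when the other machines are held fixed. Together with Lemma 2.2, this gives

$$E\{R(\pi);A\}\ \le\ E\{\nu_i(n_i);A\}\ \le\ E\{R(\pi^*)+\epsilon;A\}.\tag{2.8}$$

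Add the outer terms over $(n,i)$ to obtain $E\,R(\pi)\le E\,R(\pi^*)+\epsilon$. As $\epsilon$ is arbitrary, (2.3) yields $E\,V(\pi)\le E\,V(\pi^*)$.

Finally, apply this inequality to the policy that follows $\pi$ on the event $\{V(\pi)>V(\pi^*)\}\in F(\mathbf 1)$ and follows $\pi^*$ elsewhere. It shows that this event is null. Thus $V(\pi)\le V(\pi^*)$ a.s.

### F. Optimality for the Tax Problem

Following [16], put $Z^i(s):=X^i(s)-aX^i(s+1)$. The machines $\{Z^i(s),F^i(s)\}$ satisfy i)–iii). Their bandit index is $\gamma_i(s)$, because the numerator in (2.4) telescopes to that in (2.5). With $S(t):=\sum_jX^j(n_j(t))$, we have

$$S(t)-aS(t+1)=Z^{i(t)}(n_{i(t)}(t))+(1-a)\sum_{j\ne i(t)}X^j(n_j(t)).$$

Multiply by $a^t$, add over $t$, and condition on $F(\mathbf 1)$. The result is

$$aE\{S(1)\mid F(\mathbf 1)\}=V_Z(\pi)+(1-a)W(\pi),$$

where $V_Z$ is (2.1) for the machines $Z^i$. The left side is the same for all policies, so a policy that maximizes $V_Z$ minimizes $W$. We have proved the following.

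**Theorem 2.1:** Assume i)–iii), and let $\pi$ be any policy. Every index rule $\pi^*$ for (2.4) satisfies $V(\pi^*)\ge V(\pi)$ a.s. Every index rule $\pi^*$ for (2.5) satisfies $W(\pi^*)\le W(\pi)$ a.s.

*Remark 2.1:* Lemma 2.1a) served only to show that an index rule moves in stages. Inequality (2.8) holds equally for a policy that is defined in stages, each begun on a machine of largest index and ended at a stopping time satisfying b). With $\epsilon=0$ this covers the staged form of the rule in [16, Remark 2.1].

*Remark 2.2:* The middle term of (2.8) resembles Weber's prevailing charge. His argument depends on the charges decreasing. Here no relation between the indexes of successive stages is used, and they need not decrease.

## III. Conclusions

Once two policies share their finish lines, they can be compared event by event, although they collect their rewards at different times. The stages of the index rule supply a partition on which the comparison follows from the definition of the index.

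Each structural hypothesis has a visible role. Freezing makes a machine's prize the same under every policy. Geometric discounting makes the time at which the race ends have the same law under every policy. Independence makes the race, seen from one machine, a stopping problem.

## Appendix

We prove Lemma 2.1, omitting the label $i$. Choose stopping times $\sigma_1,\sigma_2,\dots>s$ whose ratios in (2.4) have supremum $\nu(s)$ a.s. Let $k$ be the first subscript whose ratio exceeds $\nu(s)-(1-a)\epsilon$. Since $k$ is $F(s)$-measurable, $\sigma:=\sigma_k$ is a stopping time. The denominator in (2.4) is at most $a^s/(1-a)$, so

$$E\Big\{\sum_{u=s}^{\sigma-1}a^u[X(u)-\nu(s)]\,\Big|\,F(s)\Big\}\ge-\epsilon a^s.\tag{A.1}$$

Put $\tau:=\min(\sigma,\inf\{u>s\mid\nu(u)\le\nu(s)\})$. Then a) holds. On the event $\{\tau=r<\sigma\}\in F(r)$, the terms removed from (A.1) by this truncation satisfy

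$$\sum_{u=r}^{\sigma-1}a^u[X(u)-\nu(s)]\le\sum_{u=r}^{\sigma-1}a^u[X(u)-\nu(r)].$$

The right side has nonpositive expectation given $F(r)$, by (2.6) applied at $r$ to $\max(\sigma,r)$. Condition on $F(s)$ and add over $r>s$, which is allowed because the left sides are dominated by the integrable variable $\sum_ua^u(|X(u)|+|\nu(s)|)$. It follows that (A.1) remains true with $\tau$ in place of $\sigma$. Since $\sum_{u=s}^{\tau-1}a^u\ge a^s$, this gives b). ∎

## References

[1] P. Bank and C. Küchler, "On Gittins' index theorem in continuous time," *Stochastic Process. Appl.*, vol. 117, pp. 1357–1371, 2007.

[2] D. Bertsimas and J. Niño-Mora, "Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems," *Math. Oper. Res.*, vol. 21, pp. 257–306, 1996.

[3] W. Cowan, M. N. Katehakis, and S. M. Ross, "Optimal activation of halting multi-armed bandit models," arXiv:2304.10302, 2023.

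[4] I. Dumitriu, P. Tetali, and P. Winkler, "On playing golf with two balls," *SIAM J. Discrete Math.*, vol. 16, pp. 604–615, 2003.

[5] N. El Karoui and I. Karatzas, "General Gittins index processes in discrete time," *Proc. Nat. Acad. Sci. USA*, vol. 90, pp. 1232–1236, 1993.

[6] E. Frostig and G. Weiss, "Four proofs of Gittins' multiarmed bandit theorem," *Ann. Oper. Res.*, vol. 241, pp. 127–165, 2016.

[7] J. C. Gittins, "Bandit processes and dynamic allocation indices," *J. Roy. Statist. Soc. B*, vol. 41, pp. 148–177, 1979.

[8] J. C. Gittins and D. M. Jones, "A dynamic allocation index for the sequential design of experiments," in *Progress in Statistics*, J. Gani et al., Eds. North-Holland, 1974, pp. 241–266.

[9] T. Ishikida and P. Varaiya, "Multi-armed bandit problem revisited," *J. Optim. Theory Appl.*, vol. 83, pp. 113–154, 1994.

[10] H. Kaspi and A. Mandelbaum, "Multi-armed bandits in discrete and continuous time," *Ann. Appl. Prob.*, vol. 8, pp. 1270–1290, 1998.

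[11] A. Mandelbaum, "Discrete multi-armed bandits and multi-parameter processes," *Probab. Theory Related Fields*, vol. 71, pp. 129–147, 1986.

[12] J. Neveu, *Discrete-Parameter Martingales*. North-Holland, 1975.

[13] Z. Scully and A. Terenin, "The Gittins index: A design principle for decision-making under uncertainty," arXiv:2506.10872, 2025.

[14] I. M. Sonin, "A generalized Gittins index for a Markov chain and its recursive calculation," *Statist. Probab. Lett.*, vol. 78, pp. 1526–1533, 2008.

[15] J. N. Tsitsiklis, "A short proof of the Gittins index theorem," *Ann. Appl. Prob.*, vol. 4, pp. 194–199, 1994.

[16] P. P. Varaiya, J. C. Walrand, and C. Buyukkoc, "Extensions of the multiarmed bandit problem: The discounted case," *IEEE Trans. Automat. Contr.*, vol. AC-30, pp. 426–439, 1985.

[17] C. Wang, "The Gittins index is optimal for dynamic allocation with conditionally independent filtrations," arXiv:2312.09350, 2023.

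[18] R. R. Weber, "On the Gittins index for multiarmed bandits," *Ann. Appl. Prob.*, vol. 2, pp. 1024–1033, 1992.

[19] P. Whittle, "Multi-armed bandits and the Gittins index," *J. Roy. Statist. Soc. B*, vol. 42, pp. 143–149, 1980.
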